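# Learning Probabilistic Models by Expected Utility Maximization: An Elementary Proof of Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the main theorem of Friedman and Sandow (2003b): minimizing a generalized relative entropy under a quadratic feature constraint gives the same model as maximizing a regularized sample utility. We prove it from the investor's budget equation and elementary calculus. The proof uses no Lagrangian and no duality, minimax or separation theorem. It does not require us to show that the entropy is strictly convex, differentiable or even continuous. It also covers a constraint of radius zero, and it determines exactly when the original formulas are valid: the optimal model must give every state positive probability. This is automatic for logarithmic and exponential utilities but can fail for power utilities. A truncated formula, proved by the same argument, holds in either case.

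**Keywords:** Expected Utility, Generalized Relative Entropy, Duality, Horse Race, Robustness

## 1. Introduction

An investor who must learn a model before betting can proceed in two natural ways. He can take the model closest to his prior among those that fit the data well enough. Or he can search a parametric family for the model whose bets would have done best on the data, less a penalty. Theorem 1 of Friedman and Sandow (2003b), a paper we call FS, says that these procedures agree when the distance and the family are both built from the investor's utility function. Our purpose is to give a short, self-contained proof.

The proof in FS imports the strict convexity and the gradient of the generalized relative entropy from Friedman and Sandow (2003a). It forms a Lagrangian with four groups of multipliers, eliminates three of them, and appeals to strong duality under Slater's condition. Later work obtains related results in great generality through convex duality (see, for example, Altun and Smola, 2006, Dudík et al., 2007, Farnia and Tse, 2016, or Mazuelas et al., 2020). To reach the theorem of FS by that route, one needs a duality theorem, a check of its qualification condition, and a computation of the entropy's conjugate together with its maximizers.

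We work instead with the normalizing constant defined by the investor's budget equation. Its gradient is the model, and this yields a single inequality with a known case of equality. That inequality shows that the dual objective has a maximum. Two directional derivatives at the maximum then give feasibility, optimality and uniqueness. The only existence theorems used are the intermediate value, extreme value and scalar implicit function theorems.

The ingredients have precedents. Maximizing a likelihood in order to match moments is classical for exponential families (see Barndorff-Nielsen, 1978; Dymetman, 2026, develops these families from a single identity). Verifying a candidate by an information inequality is the method of Topsøe (1979) and, for general losses, Grünwald and Dawid (2004). Rogers (1994) replaces a separation argument by the first-order condition of a utility maximization. Implicit normalizing constants like ours appear as shortfall risk in Föllmer and Schied (2002) and as cost functions in Chen and Pennock (2007). The gradient formula and the truncation are familiar from deformed exponential families (see Naudts, 2004, 2008). Our contribution is to combine these ideas into a direct proof of the theorem of FS, and to correct its statement at the boundary of the simplex.

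In Section 2, we state the theorem and give two examples. In Section 3, we comment briefly on conditional densities. Appendix A contains the proof, and Appendices B and C contain two by-products.

## 2. Discrete Probability Models

### 2.1 Preliminaries

Let $Q$ be the set of probability vectors on the states $y=1,\dots,m$. A model $q\in Q$ is *positive* if every $q_y>0$. A dollar bet on $y$ pays $O_y>0$ if $y$ occurs.

The utility $U$ is differentiable, strictly concave and strictly increasing on $(a,\infty)$, where $-\infty\le a<\infty$. (Other domains are discussed at the end of Appendix A.) Thus $U'$ is positive, continuous and decreasing. Let $(\ell,L)$ be the range of $U$. If $\ell$ is finite, then so is $a$, because $U$ lies below its tangents. In that case we add $a$ to the domain and put $U(a)=\ell$.

A *bet* is a vector $b$ with $\sum_y b_y=1$ whose payoffs $b_yO_y$ lie in the domain of $U$. We write $b^*(q)$ for the bet that maximizes $E_q[U(bO)]$.

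**Optimality test.** *Let $b$ be a bet and $\lambda>0$. Suppose that, for each $y$,*

$$q_yO_yU'(b_yO_y)=\lambda,\qquad\text{or else}\qquad q_y=0\ \text{ and }\ b_yO_y=a. \tag{1}$$

*Then $b$ is the unique optimal bet under $q$.*

Indeed, any bet $b'$ satisfies

$$q_y\,[U(b'_yO_y)-U(b_yO_y)]\le\lambda\,(b'_y-b_y), \tag{2}$$

strictly if $b'_y\neq b_y$. In the first case this is strict concavity, and in the second it holds because $b'_y\ge b_y$. The right-hand sides sum to zero, which proves the test.

We adopt Assumption 1 of FS, which we need only for positive models.

**Assumption 1** *For each positive $q$, there are $\lambda>0$ and a bet $b$ such that $b_yO_y>a$ and $q_yO_yU'(b_yO_y)=\lambda$ for all $y$.*

Fix a prior $q^0$ that has an optimal bet, and put $u^0_y=U(b^*_y(q^0)O_y)$. The *generalized relative entropy* of $q\in Q$ is

$$D(q)=\sup_b E_q[U(bO)-u^0]. \tag{3}$$

This is the quantity $D_{U,O}(q\|q^0)$ of FS whenever $b^*(q)$ exists. By Assumption 1 and the optimality test, it is finite for positive $q$.

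### 2.2 Convex Optimization Problem

Let $\tilde p$ be the empirical measure of $N$ observations, $f(y)\in\mathbf R^J$ the feature vector, and $\Sigma$ its empirical covariance matrix. As in FS, $\Sigma$ is invertible; in particular, $m\ge2$. Put $c(q)=E_q[f]-E_{\tilde p}[f]$, and fix any $\alpha\ge0$.

**Problem 1** *(Primal Problem; Problem 2 of FS)* *Minimize $D(q)$ over the $q\in Q$ that satisfy $N\,c(q)^T\Sigma^{-1}c(q)\le\alpha$.*

We call such models *feasible*. In terms of the seminorm $\rho(\beta)=\sqrt{\alpha\,\beta^T\Sigma\beta/N}$,

$$q\text{ is feasible}\iff \beta^Tc(q)+\rho(\beta)\ge0\ \text{ for all }\beta\in\mathbf R^J. \tag{4}$$

The forward implication is the Cauchy–Schwarz inequality. For the converse, take $\beta=-\Sigma^{-1}c(q)$.

### 2.3 Dual Problem

For $u<L$, let $V(u)$ be the least payoff whose utility is at least $u$:

$$V(u)=U^{-1}(u)\ \text{ if } u>\ell,\qquad V(u)=a\ \text{ if } u\le\ell .$$

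If $U$ is unbounded below, $V$ is simply $U^{-1}$. For $v\in\mathbf R^m$, define $\mu(v)$ by the *budget equation*

$$\sum_y\frac{V(G_y)}{O_y}=1,\qquad\text{where } G_y=u^0_y+v_y-\mu(v), \tag{5}$$

and define a model $q(v)$ by the *connecting equation*

$$q_y(v)=\lambda\,\frac{V'(G_y)}{O_y},\qquad\text{where } \lambda^{-1}=\sum_y\frac{V'(G_y)}{O_y}. \tag{6}$$

Lemma 1 in Appendix A shows that both are well defined. Regarding $\beta^Tf$ as a vector indexed by $y$, we write

$$q^\beta=q(\beta^Tf),\qquad h(\beta)=\beta^TE_{\tilde p}[f]-\mu(\beta^Tf)-\rho(\beta).$$

We call $\beta$ *admissible* if $G_y>\ell$ for all $y$ when $v=\beta^Tf$ or, equivalently, if $q^\beta$ is positive. These are the $\beta$ for which $V$ can be replaced by the inverse of $U:(a,\infty)\to(\ell,L)$. For them, $V'(G_y)=1/U'(U^{-1}(G_y))$, so Equations 5 and 6 are Equations 25–28 of FS.

**Problem 2** *(Dual Problem, Utility Form; Problem 3 of FS)* *Maximize $E_{\tilde p}[U(b^*(q^\beta)O)]-\rho(\beta)$ over admissible $\beta$.*

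**Problem 3** *(Dual Problem, Computational Form; Problem 4 of FS)* *Maximize $h(\beta)$ over admissible $\beta$.*

**Theorem 1** *For every $\alpha\ge0$, the following statements hold.*

*(i) Problem 1 has a unique solution $q^*$. The function $h$ attains its maximum on $\mathbf R^J$, and every maximizer $\beta^*$ satisfies $q^{\beta^*}=q^*$ and $h(\beta^*)=D(q^*)$.*

*(ii) If $q^*$ is positive, as it always is when $U$ is unbounded below, then Problems 2 and 3 have the same unique solution $\beta^*$, and $q^{\beta^*}=q^*$. Otherwise, no admissible $\beta$ produces $q^*$.*

Proof: See Appendix A.

Part (ii) is the theorem of FS, together with the necessary and sufficient condition for it to be true. The condition is missing from the original statement, and Section 2.3.2 shows that it can fail. Part (i) needs no such condition.

#### 2.3.1 Example: Logarithmic Utility

For $U(W)=\gamma_1\log(W+\gamma)+\gamma_2$, every $\beta$ is admissible, and

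$$\mu(v)=\gamma_1\log\sum_y q^0_ye^{v_y/\gamma_1},\qquad q_y(v)\propto q^0_ye^{v_y/\gamma_1}.$$

Here Theorem 1 is the duality between minimum relative entropy and regularized maximum likelihood, and Lemma 2 below is the Gibbs variational principle.

#### 2.3.2 Example: A Power Utility That Requires Truncation

Take $U(W)=2(\sqrt W-1)$, three states with $O_y=3$, a uniform prior, and one feature with values $0,1,2$. Assumption 1 holds, with $b^*_y(q)\propto q_y^2$. Let the states be observed $10$, $1$ and $1$ times, so that $N=12$, $E_{\tilde p}[f]=1/4$ and $\Sigma=17/48$.

Here $u^0=0$ and $(U^{-1})'(u)=1+u/2$. The untruncated connecting equation therefore makes $q_1,q_2,q_3$ an arithmetic progression. Any such model has $q_2=1/3$, and hence $E_q[f]\ge1/3$. But for $0\le\alpha<4/17$, every feasible model has $E_q[f]<1/4+1/12=1/3$. So the original dual formulas cannot produce a feasible model.

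At $\alpha=0$, the feasible models are $(\frac34+t,\frac14-2t,t)$ with $0\le t\le\frac18$. The entropy $D(q)=2\sqrt3\,\|q\|_2-2$ increases with $t$, so $q^*=(\frac34,\frac14,0)$. This is the truncation of the progression $(\frac34,\frac14,-\frac14)$, in agreement with part (i). The original proof misses this case because it deduces positivity from a formula for $b^*(q)$ that presupposes it (FS, Appendix C.1).

### 2.4 Robustness

The robustness of $q^*$, which FS obtain from a minimax theorem, follows from the same calculation.

**Corollary 1** *The bet $b^*(q^*)$ is the unique maximizer of the worst-case outperformance $\min_p E_p[U(bO)-u^0]$, where $p$ ranges over the feasible models.*

Proof: See Appendix B.

## 3. Conditional Density Models

FS also sketch a dual problem for conditional densities with point masses. This is not part of their Theorem 1, but our argument applies under explicit conditions.

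Let $x$ range over a finite set with weights $\tilde p_x>0$. Let $\nu$ be a finite measure on the outcomes, such as Lebesgue measure on a bounded set plus finitely many atoms. A model is a family of $\nu$-densities $q(\cdot|x)$, with $E_q[g]=\sum_x\tilde p_x\int g\,q(\cdot|x)\,d\nu$. A bet integrates to one for each $x$, and the supremum in Equation 3 runs over the bets whose expected utility is defined. We impose Equations 5 and 6 for each $x$, with integrals in place of sums. This gives constants $\mu_x$, and we put $\mu=\sum_x\tilde p_x\mu_x$.

**Theorem 2** *In place of Assumption 1, suppose that*

- *$L=\infty$, and $U'(a+)=\infty$ if $\ell$ is finite;*
- *$f$ and $u^0$ are bounded, $1/O$ is integrable, and $a\int d\nu/O<1$ for each $x$;*
- *some model with finite $D$ satisfies the feature constraint strictly.*

*Then Theorem 1(i) holds, with uniqueness up to null sets.*

Proof: See Appendix C.

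## Appendix A. Proof of Theorem 1

### A.1 The Connecting Equation

**Lemma 1** *Equation 5 has a unique solution $\mu(v)$ for every $v\in\mathbf R^m$. The function $\mu$ is continuously differentiable, and $\nabla\mu(v)=q(v)$.*

Proof: On $(\ell,L)$, the derivative $V'=1/U'(V)$ is positive and continuous. If $\ell$ is finite, we must also examine $V$ at $\ell$. In that case $a$ is finite, so the payoffs of all bets have a common upper bound $\overline W$. Assumption 1 gives $U'(b_1O_1)\ge U'(\overline W)\,q_2O_2/(q_1O_1)$, which can be made arbitrarily large. Hence $U'(a+)=\infty$, and $V$ is continuously differentiable at $\ell$, with $V'(\ell)=0$.

As $\mu$ increases from $\max_y(u^0_y+v_y)-L$ to $\infty$, the sum in Equation 5 falls continuously and monotonically from $\infty$ to $a\sum_y1/O_y$. This limit is less than $1$, since some bet has all its payoffs above $a$. So there is a root.

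At a root, some $V(G_y)$ exceeds $a$, so the derivative of the sum in $\mu$, which is $-\sum_yV'(G_y)/O_y$, is negative. The root is therefore unique, and the implicit function theorem applies. Differentiating Equation 5 in $v_y$ gives $\partial\mu/\partial v_y=q_y(v)$. $\square$

**Lemma 2** *For all $p\in Q$ and $v\in\mathbf R^m$,*

$$E_p[v]-\mu(v)\le D(p),$$

*with equality if and only if $p=q(v)$. Moreover, $b^*_y(q(v))=V(G_y)/O_y$.*

Proof: By Equation 5, $b_y=V(G_y)/O_y$ is a bet. It satisfies

$$U(b_yO_y)-u^0_y\ \ge\ G_y-u^0_y\ =\ v_y-\mu(v), \tag{7}$$

with equality wherever $q_y(v)>0$. Averaging under $p$ proves the inequality.

By Equation 6, $b$ passes the optimality test for $q(v)$. So $b=b^*(q(v))$, and averaging Equation 7 under $q(v)$ gives equality.

Conversely, suppose equality holds for $p$ and $v$. Then $v$ maximizes the function $v'\mapsto E_p[v']-\mu(v')$, so its gradient there, $p-q(v)$, is zero. $\square$

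### A.2 Primal and Dual Problems

With $v=\beta^Tf$, Lemma 2 reads

$$h(\beta)+\big[\beta^Tc(p)+\rho(\beta)\big]\ \le\ D(p),\qquad\text{with equality if and only if } p=q^\beta. \tag{8}$$

*Step 1: $h$ has a maximum.* Since $h$ is continuous, it suffices to show that $\{\beta:h(\beta)\ge h(0)\}$ is bounded. If not, this set contains a sequence with $\|\beta_n\|\to\infty$ and $\beta_n/\|\beta_n\|\to e\ne0$. Because $e^T\Sigma e>0$, the variable $e^Tf$ exceeds its empirical mean at some state. A positive $p$ with nearly all its mass on that state has $e^Tc(p)>0$ and $D(p)<\infty$. Equation 8 then gives $h(\beta_n)\le D(p)-\beta_n^Tc(p)\to-\infty$, a contradiction.

*Step 2: two derivatives.* Let $\beta^*$ be any maximizer, and put $q^*=q^{\beta^*}$. By Lemma 1, the function $k=h+\rho$ has gradient $-c(q^*)$ at $\beta^*$. For $d\in\mathbf R^J$ and $0<t<1$, maximality gives

$$k(\beta^*+td)-k(\beta^*)\le\rho(\beta^*+td)-\rho(\beta^*).$$

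The right-hand side is at most $t\rho(d)$, and it equals $-t\rho(\beta^*)$ when $d=-\beta^*$. Dividing by $t$ and letting $t\downarrow0$, we obtain

$$d^Tc(q^*)+\rho(d)\ge0\ \text{ for all } d,\qquad\quad \beta^{*T}c(q^*)+\rho(\beta^*)\le0. \tag{9}$$

*Step 3: part (i).* By Equation 4, the first inequality in Equation 9 says that $q^*$ is feasible. The second, with the equality case of Equation 8, gives $D(q^*)\le h(\beta^*)$. On the other hand, Equations 4 and 8 give $h(\beta^*)\le D(p)$ for every feasible $p$, strictly if $p\ne q^*$. Thus $q^*$ is the unique solution of Problem 1, and $D(q^*)=h(\beta^*)$.

*Step 4: part (ii).* Recall that $\beta$ is admissible exactly when $q^\beta$ is positive, and that every $\beta$ is admissible if $\ell=-\infty$. If $q^*$ is not positive, it therefore comes from no admissible $\beta$. If $q^*$ is positive, all maximizers of $h$ are admissible, so they are exactly the solutions of Problem 3.

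For admissible $\beta$, Equation 7 is an equality in every state:

$$U(b^*_y(q^\beta)O_y)=u^0_y+\beta^Tf(y)-\mu(\beta^Tf). \tag{10}$$

So the objective of Problem 2 is $h(\beta)+E_{\tilde p}[u^0]$, and Problems 2 and 3 have the same solutions. Two solutions $\beta$ and $\beta'$ give the same model $q^*$, so $(\beta-\beta')^Tf$ is constant by Equation 10. Since $\Sigma$ is invertible, $\beta=\beta'$. $\square$

*Other domains.* Suppose $U$ is defined only on an open interval that is bounded above, as a quadratic utility must be if it is to be increasing. Take $V=U^{-1}$. By the implicit function theorem, Equation 5 is solvable on an open set of $v$, on which $\nabla\mu=q$. Lemma 2 and Steps 2–4 perturb $v$ and $\beta$ only locally, so they hold on that set. Hence the three problems have the same unique solution whenever Problem 3 has a solution at all, which covers every such instance in which the original statement is true.

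## Appendix B. Proof of Corollary 1

For feasible $p$, Equations 7 and 4 give

$$E_p[U(b^*(q^*)O)-u^0]\ \ge\ h(\beta^*)+\beta^{*T}c(p)+\rho(\beta^*)\ \ge\ h(\beta^*)=D(q^*).$$

Every other bet has outperformance strictly below $D(q^*)$ under the feasible model $p=q^*$, because the optimal bet under $q^*$ is unique. $\square$

## Appendix C. Proof of Theorem 2

Let $v$ range over the bounded measurable functions of $(x,y)$. The hypotheses make $V$ continuously differentiable on $\mathbf R$. Since $u^0+v$ is bounded and $1/O$ is integrable, each budget integral falls continuously from $\infty$ to $a\int d\nu/O<1$, and it can be differentiated under the integral sign. At a root, $V(G)>a$ on a set of positive measure. As in Lemma 1, the root is unique, $\mu$ is continuously differentiable on finite-dimensional subspaces, and its derivative in a bounded direction $d$ is $E_{q(v)}[d]$.

Integrating Equations 7 and 2 gives the inequality of Lemma 2, with equality at $q(v)$. Equality at $p$ forces $E_p[d]=E_{q(v)}[d]$ for all bounded $d$, so $p=q(v)$ almost everywhere. Thus Equation 8 holds.

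Let $\bar p$ be the strictly feasible model, with $N\,c(\bar p)^T\Sigma^{-1}c(\bar p)=\bar\alpha<\alpha$. Equation 8 and the Cauchy–Schwarz inequality give

$$h(\beta)\le D(\bar p)-(\sqrt\alpha-\sqrt{\bar\alpha})\sqrt{\beta^T\Sigma\beta/N}.$$

So $h$ has a maximum, and Steps 2 and 3 apply without change. $\square$
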